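\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath}
\newcommand{\str}{\operatorname{str}}
\newcommand{\ad}{\operatorname{ad}}
\begin{document}

\title{The $1/g^2$ correction to the shape of the level curvature
distribution from a $2\times2$ determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short derivation is given of the Yurkevich--Kravtsov formula for the
leading correction to the shape of the level curvature distribution in a
periodic diffusive sample of orthogonal symmetry. It covers both a twist
of the boundary conditions and a local T-breaking perturbation. Like the
original derivation, it works order by order in the $1/g$ expansion of the
supersymmetric nonlinear sigma-model, with a momentum cut-off that remains
in the answer for $d\ge4$. The correction is shown to depend on a single
number, which is read off from a $2\times2$ determinant at an imaginary
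value of the curvature. The coefficients of the effective action and the
value of the Jacobian are not needed.
\end{abstract}
\maketitle

Thouless [1] proposed to tell extended states from localized ones by the
response of the energy levels $E_n$ to a phase $\varphi$ in the boundary
conditions. In a T-invariant system this response starts at second order
and is measured by the level curvature
\begin{equation}
K_n=\Delta^{-1}\,\partial_\varphi^2E_n(\varphi)\big|_{\varphi=0},
\end{equation}
where $\Delta$ is the mean level spacing. In a sample of size $L$ with
diffusion coefficient $D$, its scale is set by the conductance
$g=D/(L^2\Delta)$.

For $g\to\infty$ the curvatures follow the law of random matrix theory
(RMT), conjectured in Ref.~[2] and derived in Refs.~[3,4]:
\begin{equation}\label{WD}
P_{WD}(k)=\frac{1}{2(1+k^2)^{3/2}},\qquad k=\frac{K}{\langle|K|\rangle},
\end{equation}
with $\langle|K|\rangle=2g$. Fyodorov and Sommers [4] showed that at order
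$1/g$ only the width changes. Yurkevich and Kravtsov [5] found that the
shape changes at order $1/g^2$, and that the change distinguishes a twist
(case I) from a local perturbation such as a random magnetic field
(case II).

The calculation is outlined in Ref.~[5] and detailed by Basu {\it et al.}
[6]. It constructs the whole second-order effective action of the zero
mode, with source vertices and a Jacobian. The long supertraces in this
action are then factorized by identities valid at large non-compact
angles. Much cancels on the way to the answer. The purpose of this Letter
is to reach the answer without that construction.

We first state the result. Consider the sigma-model,
Eqs.~(\ref{P}) and (\ref{F}) below, on a periodic $d$-dimensional cube.
Let its non-zero modes ${\bf q}\in2\pi{\bf Z}^d$, $0<|{\bf q}|<q_{\max}$,
be treated perturbatively. Then $P(k)=P_{WD}(k)+\delta P(k)+O(g^{-3})$,
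where
\begin{equation}\label{MR}
\delta P(k)=\frac{C(d)}{(\pi g)^2}\,
\frac{2-11k^2+2k^4}{2(1+k^2)^{7/2}},
\end{equation}
\begin{equation}\label{C}
C(d)=\sum_{{\bf q}\ne0}\frac1{q^4}\times
\begin{cases}4/d-1,&\text{case I},\\ -1,&\text{case II}.\end{cases}
\end{equation}
This is the main result of Ref.~[5], and as there it is a statement about
the coefficients of the series in $1/g$. At fixed cut-off each coefficient
is bounded by a constant times $P_{WD}(k)$, so the range $k\ll g$ of
Ref.~[5] is covered. For $d<4$ the cut-off can be removed in
Eq.~(\ref{C}).

The derivation has four steps. As $\varphi\to0$, the zero mode enters the
action only through two vectors. Power counting then leaves four unknown
coefficients at second order. The shape of $P(k)$ depends only on their
sum. Finally, this sum is the value of a fluctuation determinant at one
point, where the fluctuations decouple in pairs.

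Several ingredients are borrowed. The separation of the zero mode is due
to Kravtsov and Mirlin [7], and the scaling region for $\varphi\to0$ was
identified in Ref.~[4]. The idea of generating corrections by
differentiating the RMT result is from Ref.~[5], and our two vectors
account for the factorization observed there. The point at which we
evaluate the determinant appears in Ref.~[6] as a uniform solution of the
instanton equations of Ref.~[8]. Determinants at a special saddle point
were used for level correlations by Andreev and Altshuler [9]. What we add
is the reduction of Eq.~(\ref{MR}) to one such determinant, and its
evaluation.

We start from the standard representation of $P(K)$ [4--6]. Since
$E_n(\varphi)-E_n(0)\simeq\frac12\Delta K_n\varphi^2$, the diagonal terms
of the parametric two-level correlation function $R(\omega,\varphi)$ give
$P(K)=\lim_{\varphi\to0}\frac12\varphi^2R(\frac12\Delta K\varphi^2,\varphi)$.
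We set $L=1$ and
\[
\kappa=\pi g,\qquad y=\pi K/2 .
\]
Efetov's mapping [10] expresses the probability density of $y$, up to a
numerical factor, as
\begin{equation}\label{P}
\rho(y)\propto\lim_{\varphi\to0}\varphi^2\,
{\rm Re}\int{\cal D}Q\;\sigma_+\sigma_-\,e^{-F},
\end{equation}
\begin{equation}\label{F}
F=\int\! d{\bf r}\,\str\Big[-\frac\kappa8\big(\nabla Q+{\bf n}[N,Q]\big)^2
+\frac{iy}2N^2Q\Big].
\end{equation}
Here ${\bf n}$ is the unit vector along $z$. In case II the term linear in
$N$ is omitted.

The notation is as follows. The $8\times8$ supermatrix $Q=T\Lambda T^{-1}$
acts on $V_+\oplus V_-$, the sum of the retarded and advanced spaces. Their
projectors are $P_\pm$, and $\Lambda=P_+-P_-$. Each of $V_\pm$ has two
commuting and two anticommuting components. We use
$\str={\rm tr}_{BB}-{\rm tr}_{FF}$, so that $\str P_\pm=0$. In the real
basis, $T$ preserves a symmetric scalar product $(\cdot,\cdot)$. The
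commuting directions are spanned by orthogonal vectors $e_\pm,f_\pm\in V_\pm$
of square $\pm1$. The perturbation $N=i\varphi\,\sigma_z\otimes P_+$ is
antisymmetric for this product, and $N^2=-\varphi^2P_+$. As $\str Q=0$, the
last term of Eq.~(\ref{F}) is the usual frequency term. The sources are
$\sigma_\pm=\int\str(P_\pm P_BQ)\,d{\bf r}$, where $P_B$ projects on the
commuting components. For any two vectors we write
$(u\wedge v)\psi=u\,(v,\psi)-v\,(u,\psi)$.

Two published facts about the constant field $Q_0=T_0\Lambda T_0^{-1}$ will
be used.

(i) Efetov's coordinates [10]. One can write $T_0=Uh$, where $U$ is
block-diagonal and has compact range. The factor $h$ consists of boosts
with rapidities $\frac12(\theta_1+\theta_2)$ and
$\frac12(\theta_1-\theta_2)$ in the planes $(e_+,e_-)$ and $(f_+,f_-)$, and
of a compact rotation of the anticommuting components, labelled by
$\lambda\in[-1,1]$. Put $\lambda_i=\cosh\theta_i$. Apart from a boundary
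term at $Q_0=\Lambda$, the measure is proportional to
$(1-\lambda^2)G^{-2}\,dU\,d\lambda\,d\lambda_1d\lambda_2$, where
$G=\lambda_1^2+\lambda_2^2+\lambda^2-2\lambda\lambda_1\lambda_2-1$.

(ii) The RMT law [4]. Restricted to constant fields, Eq.~(\ref{P}) gives
Eq.~(\ref{WD}) with $\langle|K|\rangle=2g$, for every $g>0$. Equivalently,
\begin{equation}\label{Z}
\rho_0(y)=\tfrac12\,\partial_y^2Z,\qquad Z=\sqrt{\kappa^2+y^2}.
\end{equation}

To separate the zero mode we put
$Q=T_0e^{\xi}\Lambda e^{-\xi}T_0^{-1}$, where $\xi({\bf r})$ is
antisymmetric, anticommutes with $\Lambda$, and has $\int\xi\,d{\bf r}=0$.
Denote the block-diagonal and off-diagonal parts of a matrix $M$ by
$M_\parallel$ and $M_\perp$, and define
\[
A[M]=-\tfrac12\str(M^2\Lambda),\qquad B[M]=\tfrac12\str M_\perp^2 .
\]
With $\tilde N=T_0^{-1}NT_0$ the action becomes
\begin{equation}\label{Fxi}
F=\int\! d{\bf r}\,\Big\{\kappa B\big[e^{-\xi}(\nabla+{\bf n}\tilde N)e^{\xi}\big]
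-iyA\big[e^{-\xi}\tilde Ne^{\xi}\big]\Big\}.
\end{equation}
The Jacobian is the superdeterminant of the linear map
$(\zeta,\delta\xi)\mapsto\cosh(\ad\xi)\,\zeta+
[\sinh(\ad\xi)/\ad\xi]\,\delta\xi$, where
$\zeta=(T_0^{-1}\delta T_0)_\perp$. Its logarithm is therefore a series of
supertraces, even in $\xi$. It does not involve $\tilde N$, $\kappa$, $y$
or the sign of $\Lambda$. Nothing else about it will be needed.

The first step is to take $\varphi\to0$ at fixed $p_i=\varphi\lambda_i$.
Only the boost in the plane $(e_+,e_-)$ grows. For a suitable orientation
of $e_-$,
\[
\varphi\,h^{-1}e_\pm\to u=\sqrt{p_1p_2}\,(e_++e_-).
\]
Write $U^{-1}NU=\varphi J$ and $w=-Je_+$. Since $J$ is antisymmetric and
$J^2=-P_+$, the vector $w\in V_+$ has unit square and is orthogonal to
$e_+$. The difference $J-e_+\wedge w$ annihilates $e_\pm$, so it stays
bounded under conjugation by $h$. Hence
\begin{equation}\label{uv}
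\tilde N\to u\wedge v,\qquad \tilde N^2\to-u\,(u,\cdot),
\end{equation}
where $v=\lim h^{-1}w$ has unit square and is orthogonal to both $e_\pm$.
Let $A$ and $B$ without arguments denote the values of $A[M]$ and $B[M]$ at
$M=u\wedge v$. Then $A=\frac12(u,\Lambda u)=p_1p_2$ and
$B=A\,(v,\Lambda v)$, so that
\begin{equation}\label{prod}
\begin{gathered}
(u,P_\pm u)=\pm A,\qquad (u,P_\pm v)=0,\\
(v,P_\pm v)=\tfrac12(1\pm B/A).
\end{gathered}
\end{equation}

In the same limit $\varphi^2T_0^{-1}P_\pm P_BT_0\to s_\pm\,u\,(u,\cdot)$,
where $s_\pm$ depends only on $U$. By Eq.~(\ref{uv}), each source thus
becomes a multiple of the term that multiplies $y$ in the action, and
$\varphi^4\sigma_+\sigma_-e^{-F}\to-4s_+s_-\partial_y^2e^{-F}$. We obtain
\begin{equation}\label{rho}
\rho(y)={\rm Re}\int d\mu\;\partial_y^2\int{\cal D}\xi\,e^{-F}.
\end{equation}
Here $\tilde N=u\wedge v$, the Jacobian is included in ${\cal D}\xi$, and
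the zero-mode measure $d\mu$ is independent of $\kappa$ and $y$.

The limit may be taken under the zero-mode integral in every diagram.
Indeed, on a bounded neighbourhood of $Q_0=\Lambda$ the integrand is smooth
uniformly in $\varphi$, so this region contributes $O(\varphi^2)$ to
Eq.~(\ref{P}). Elsewhere we may assume $\lambda_1\lambda_2\ge2$, and then
$G\ge(\lambda_1-\lambda_2)^2+(1-\lambda)\lambda_1\lambda_2$. The entries of
each rotated source are $O(\lambda_1\lambda_2)$. Those of $\tilde N$ are
$O(p_1+p_2)$, because $J$ is antisymmetric. The numerical part of
$B[\tilde N]$ is $\frac12(p_1^2+p_2^2)+O(\varphi^2)$. Since
$\varphi^2d\lambda_1d\lambda_2=dp_1dp_2$, the integrand is bounded, after
the Grassmann integration, by a polynomial in $p_1,p_2$ times
\[
\frac{(1-\lambda^2)\,p_1^2p_2^2}{[(p_1-p_2)^2+(1-\lambda)p_1p_2]^2}\;
e^{-\kappa(p_1^2+p_2^2)/2}.
\]
The $\lambda$-integral of the fraction is at most
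$2\ln[1+2p_1p_2/(p_1-p_2)^2]$, so dominated convergence applies.

The second step is to find the form of the integral over $\xi$. Its
logarithm is $-\kappa B+iyA$ plus the sum of connected diagrams. The field
$\xi$ has one index in $V_+$ and one in $V_-$, so each propagator is a
double line, with one strand carrying $P_+$ and the other $P_-$. A closed
strand gives $\str P_\pm=0$. An open strand ends on the vectors $u,v$ and
gives one of the products (\ref{prod}). In particular $v$ can be joined
only to $v$. Put $x=iy/\kappa$. A diagram with $r$ vertices proportional to
$y$ and $2j$ further factors $u\wedge v$ has $r+j$ strands joining $u$ to
$u$ and $j$ strands joining $v$ to $v$. Up to a power of $\kappa$, it
therefore equals $(xA)^r$ times a real homogeneous polynomial of degree $j$
in $A$ and $B$. We call $m=r+j$ its degree.

The diagram rules are unchanged under $(\Lambda,y)\to(-\Lambda,-y)$. By
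Eq.~(\ref{prod}), the sum of diagrams is thus invariant under
$(A,x)\to(-A,-x)$ at fixed $B$. This allows $B$ and $xA$ in degree one, and
$B^2$, $xAB$, $x^2A^2$ and $A^2$ in degree two. Moreover, $xA$ does not
occur. A diagram with $r=1$, $j=0$ has strands of both kinds but only one
open strand, so it contains a closed one. Diagrams of degree zero vanish
for the same reason.

In Eq.~(\ref{rho}) both $A$ and $B$ scale as $1/\kappa$. A diagram of
degree $m$ with $\ell$ loops is therefore of order $\kappa^{1-\ell-m}$, and
each vertex from the Jacobian costs another $1/\kappa$. There are no trees,
because the terms of $F$ linear in $\xi$ integrate to zero. Through order
$\kappa^{-2}$ we are left with diagrams of degree one, which only replace
$\kappa B$ by $\bar\kappa B$ with real $\bar\kappa=\kappa+O(1)$, and with
one-loop diagrams of degree two without Jacobian vertices. Thus
\begin{gather}
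\int{\cal D}\xi\,e^{-F}=e^{-\bar\kappa B+iyA}\big[1+W+O(\kappa^{-3})\big],
\label{eff}\\
W=c_1B^2+c_2\,xAB+c_3\,x^2A^2+c_4A^2,\label{W}
\end{gather}
where the real numbers $c_i$ do not depend on $u$, $v$, $\kappa$ or $y$.

The third step is to see which part of $W$ affects the shape. Within the
accuracy of Eq.~(\ref{eff}) we may replace $\kappa$ by $\bar\kappa$ in $W$;
we drop the bar in this step. Acting on the exponential, $B$ is
$-\partial_\kappa$ and $iA$ is $\partial_y$, so $W$ becomes a real
differential operator $\hat W$. None of its terms has more powers of $y$
than derivatives $\partial_y$. Hence
$\partial_y^2\hat W=\hat W'\partial_y^2$ for another real differential
operator $\hat W'$, and Eqs.~(\ref{Z}) and (\ref{rho}) give
$\rho=\frac12\partial_y^2(Z+\hat WZ)$. The four monomials of
Eq.~(\ref{W}) act as follows:
\begin{gather*}
\partial_\kappa^2Z=-\frac y\kappa\,\partial_y\partial_\kappa Z
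=\frac{y^2}{\kappa^2}\,\partial_y^2Z=\frac{y^2}{Z^3},\\
-\partial_y^2Z=\frac{y^2}{Z^3}-\frac1Z .
\end{gather*}
The extra term $1/Z=\kappa^{-1}\partial_\kappa Z$ is one more shift of
$\kappa$. Consequently, to this order,
\begin{equation}\label{shape}
\rho(y)=\frac12\,\partial_y^2\Big[Z+c\,\frac{y^2}{Z^3}\Big],\qquad
c=c_1+c_2+c_3+c_4,
\end{equation}
with $Z$ taken at $\kappa_*=\bar\kappa-c_4/\bar\kappa$.

The function $y^2/Z^3$ vanishes at the origin and decays at infinity.
Integrating by parts, we see that it changes neither the normalization nor
the mean modulus $\langle|y|\rangle=\kappa_*$. Therefore $k=y/\kappa_*$,
and
\begin{equation}\label{dP}
\delta P=\frac{c}{2\kappa^2}\,\partial_k^2\frac{k^2}{(1+k^2)^{3/2}}
=\frac{c}{\kappa^2}\,\frac{2-11k^2+2k^4}{2(1+k^2)^{7/2}} .
\end{equation}
Every higher-order term in Eq.~(\ref{eff}) acts in the same way, through
operators $y^r\partial_y^{r+2l}\partial_\kappa^j$. Since
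$Z=|y|+\kappa^2/2|y|+\dots$ at large $|y|$, each gives a smooth
contribution to $\rho$ with a tail $O(|y|^{-3})$. This is the bound stated
after Eq.~(\ref{C}).

The last step is to compute $c$. By Eq.~(\ref{W}), $W=cA^2$ when $x=1$ and
$B=A$. As $W$ is a polynomial, we are free to evaluate it at this imaginary
value of $y$, and for any vectors obeying Eq.~(\ref{prod}). We choose
\[
u=\sqrt A\,(e_++e_-),\qquad v=f_+,\qquad iy=\kappa,
\]
and expand Eq.~(\ref{Fxi}) to second order in
\[
\xi=e_+\wedge a+f_+\wedge b+\xi' .
\]
Here $a,b\in V_-$, and $\xi'$ involves only the anticommuting directions of
$V_+$. We write $a\cdot b=-(a,b)$, which is positive on the commuting
components.

The terms without gradients are $\kappa(B[M]-A[M])$, where
$M=(e^{-\xi}u)\wedge(e^{-\xi}v)$. Let $S_\pm=\str(P_\pm MP_\pm)^2$. Then
$A[M]=\frac12(S_--S_+)$, while $\str M^2=0$ gives
$B[M]=-\frac12(S_++S_-)$. So $B[M]-A[M]=-S_-$. Since $\xi f_+=-b$, we have
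$P_-MP_-=\sqrt A\,e_-\wedge b+O(\xi^2)$. These terms thus equal
$2\kappa A\,b'\cdot b'$, where $b'$ is the part of $b$ orthogonal to $e_-$.

In case I there is also the term linear in $\tilde N$. Its quadratic part
is $\kappa\str(\partial_z\xi\,[\tilde N_\parallel,\xi])$. Here
$\tilde N_\parallel=\sqrt A\,e_+\wedge f_+$, and so
$[\tilde N_\parallel,\xi]=\sqrt A\,(e_+\wedge b-f_+\wedge a)$.

The field $\xi'$ is therefore free. It has equally many commuting and
anticommuting components, and its integral is $1$. The rest of the
quadratic action is
\begin{multline}\label{quad}
\kappa\int d{\bf r}\,\Big[(\nabla a)^2+(\nabla b)^2+2A\,b'\cdot b'\\
+2\eta\sqrt A\,(b\cdot\partial_za-a\cdot\partial_zb)\Big],
\end{multline}
where $\eta=1$ in case I and $\eta=0$ in case II. For the components of
$(a,b)$ orthogonal to $e_-$, its determinant at momentum ${\bf q}$ is
\[
D_1=\begin{vmatrix}q^2&-2i\eta\sqrt A\,q_z\\
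2i\eta\sqrt A\,q_z&q^2+2A\end{vmatrix}
=q^4+2Aq^2-4\eta Aq_z^2 .
\]
For the component along $e_-$ the mass $2A$ is absent, and the determinant
is $D_0=q^4-4\eta Aq_z^2$.

The direction $e_-$ contributes $D_0^{-1/2}$, the direction $f_-$
contributes $D_1^{-1/2}$, and the two anticommuting directions together
contribute $D_1$. The sum of the one-loop diagrams is thus
\begin{multline}\label{det}
\frac12\sum_{{\bf q}\ne0}\ln\frac{D_1}{D_0}
=\frac12\sum_{{\bf q}\ne0}\ln\Big[1+\frac{2A}{q^2-4\eta Aq_z^2/q^2}\Big]\\
=A\sum_{{\bf q}\ne0}\frac1{q^2}
+A^2\sum_{{\bf q}\ne0}\frac{4\eta\,q_z^2/q^2-1}{q^4}+O(A^3).
\end{multline}
The coefficient of $A^2$ is $c$. By cubic symmetry $q_z^2/q^2$ may be
replaced by $1/d$ under the sum, so $c=C(d)$. Together with
Eq.~(\ref{dP}), this proves Eqs.~(\ref{MR}) and (\ref{C}).

We conclude with two checks and a comment on the signs. The term linear in
$A$ in Eq.~(\ref{det}) gives $\bar\kappa=\pi g-\sum q^{-2}+O(1/g)$, which is
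the weak-localization shift of Ref.~[4]. Also, the quadratic part of the
effective action in Eq.~(2.19) of Ref.~[6], taken at $\alpha=2$, $\beta=1$,
$ik=1$ in the notation used there, yields the same value of $c$. As for the
signs, the $-1$ in Eq.~(\ref{C}) counts the massive modes $b'$, one
commuting minus two anticommuting. The term $4/d$ comes from the mixing of
$a$ and $b$, which only the twist produces.

In summary, within the $1/g$ expansion of the sigma-model the leading
change in the shape of the level curvature distribution is fixed by the
single determinant (\ref{det}), for both kinds of perturbation. The
two-loop diagrams and the Jacobian affect only the width
$\langle|K|\rangle$ at this order. The $1/g^2$ correction to that width,
also given in Refs.~[5,6], is not needed for the shape and has not been
rederived here.

\begin{thebibliography}{10}
\bibitem{1} D. J. Thouless, Phys. Rep. {\bf 13}, 93 (1974).
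\bibitem{2} J. Zakrzewski and D. Delande, Phys. Rev. E {\bf 47}, 1650
(1993).
\bibitem{3} F. von Oppen, Phys. Rev. E {\bf 51}, 2647 (1995).
\bibitem{4} Y. V. Fyodorov and H.-J. Sommers, Phys. Rev. E {\bf 51}, R2719
(1995); cond-mat/9412108.
\bibitem{5} I. V. Yurkevich and V. E. Kravtsov, Phys. Rev. Lett. {\bf 78},
701 (1997); cond-mat/9609106.
\bibitem{6} C. Basu, C. M. Canali, V. E. Kravtsov, and I. V. Yurkevich,
Phys. Rev. B {\bf 57}, 14174 (1998); cond-mat/9712147.
\bibitem{7} V. E. Kravtsov and A. D. Mirlin, JETP Lett. {\bf 60}, 656
(1994); cond-mat/9408072.
\bibitem{8} V. E. Kravtsov and I. V. Yurkevich, Phys. Rev. Lett. {\bf 78},
3354 (1997); cond-mat/9612036.
\bibitem{9} A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. {\bf 75},
902 (1995); cond-mat/9503141.
\bibitem{10} K. B. Efetov, Adv. Phys. {\bf 32}, 53 (1983).
\end{thebibliography}
\end{document}
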